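# On the Price of Domain Invariance under Small Label Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le et al. bound the Wasserstein label shift between two domains by the sum of the source loss, the target loss and the Wasserstein distance between the latent distributions. We sharpen this inequality under the same hypotheses, and find its optimal left-hand side for every pair of domains. For a shared feature extractor, the resulting price of invariance need not vanish with the shift. We compute this price for $M$ classes and $r$ target domains whose class proportions move in random directions by arbitrarily small amounts. With one target, the best invariant representation has expected balanced error at least $\operatorname{erfc}(\sqrt{\log 2})\approx0.239$, and this constant is optimal. For all $r=o(M)$, one formula gives the whole accuracy–alignment frontier up to a factor $1+o(1)$. In particular, the best invariant accuracy is $(1+o(1))\sqrt{2\log(M/r)/r}$ when $\log M\ll r\ll M$.

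## 1 Introduction

Domain adaptation (DA) uses a labeled source domain to build a predictor for a target domain. A standard approach learns features that have the same distribution in both domains [9]. When the labels are distributed differently, this invariance costs accuracy. Le et al. [11] measure the difference by a Wasserstein label shift $LS(S,T)$. Their trade-off theorem [11, Theorem 4] states that

$$LS(S,T)\le \mathcal L^S+\mathcal L^T+W, \tag{1}$$

where $\mathcal L^S,\mathcal L^T$ are the two losses and $W$ is a Wasserstein distance between the feature distributions.

Inequality (1) leaves open the possibility that invariance is cheap whenever the label shift is small. This is true if each domain has its own extractor. It fails for a shared extractor on overlapping domains. An error on the common part of two domains moves both feature distributions in the same way, so it does nothing to align them. A smaller shift leaves less to align, but it also makes each error less useful for alignment.

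**Contribution.** We determine the effect of this cancellation.

**1.** For arbitrary domains, labeling functions, label metrics and extractors, we strengthen (1) and identify its optimal left-hand side (Theorem 2). The resulting lower bound on the losses can exceed the one from (1) by an arbitrarily large factor.

**2.** In the anti-causal setting with deterministic labels, we find the exact trade-off for any two class priors, and its closed form for Dirichlet priors (Proposition 3).

**3.** Our main quantitative result, Theorem 5, gives the asymptotically exact trade-off for isotropic shifts, at every alignment level and for any number $r=o(M)$ of targets. The answer does not depend on the size of the shifts. Theorem 6 gives a non-asymptotic bound that requires only exchangeability of the classes.

**Related works.** Zhao et al. [23] proved a Jensen–Shannon predecessor of (1). Related bounds cover several classes [17], several domains [15, 21] and total variation [22]. When the predictor can use the domain identity, the exact cost of invariance is a Wasserstein barycenter problem [19]. In the setting of Section 3, all these quantities tend to zero with the shift, whereas our bounds do not.

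Luo and Ren [14] show that, under label shift, marginal and class-conditional invariance together force the latent class distributions to be linearly dependent. Our results quantify the accuracy lost. The same linear obstruction appears in the study of perfect privacy [16], where the complete loss of information in the binary case is known [1].

In fair prediction, cancellation of the common part of two distributions appears in Chzhen and Schreuder [4]. It underlies the transport characterizations of squared-loss regression in [6, 10], and Theorem 2 uses the same idea. Optimal fair multi-class classifiers are characterized in [20]. These works describe an optimum through an optimization problem for each instance. Theorem 5 evaluates such an optimum for typical instances, and to our knowledge its formula is new.

The parameter $s$ in Theorem 5 also occurs as the asymptotic facet height of spherical random polytopes [2]. The proof of Theorem 6 uses a correlation argument in the spirit of tracing attacks [7].

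## 2 Label Shift with Overlapping Domains

### 2.1 Preliminaries

**Notation.** We write $[M]=\{1,\dots,M\}$ with $M\ge2$, and $|\cdot|$ for the Euclidean norm. The label simplex is $\mathcal Y_\Delta\subset\mathbb R^M$. It carries a metric $d_Y$ of diameter $N$ that induces the usual topology. For finite measures of equal mass, $\mathcal W_d$ is the infimum of $\int d\,\mathrm d\gamma$ over their couplings $\gamma$.

Domain $a\in\{S,T\}$ consists of a probability measure $\mathbb P^a$ on a Polish space $\mathcal X$ and a labeling function $f^a:\mathcal X\to\mathcal Y_\Delta$. Different input spaces are covered by taking their disjoint union. For a finite measure $\mathbb Q$, put $\mathcal L(h,f,\mathbb Q)=\int d_Y(h,f)\,\mathrm d\mathbb Q$.

A *model* consists of extractors $g^S,g^T:\mathcal X\to\mathcal Z$, a family $\mathcal H$ of maps $\mathcal Z\to\mathcal Y_\Delta$, and a head $h\in\mathcal H$. Following [11], define

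$$d_Z(z,z')=\sup_{h'\in\mathcal H}d_Y(h'(z),h'(z')).$$

All maps, including $d_Z$, are assumed measurable. We abbreviate

$$h^a=h\circ g^a,\qquad \mathcal L^a=\mathcal L(h^a,f^a,\mathbb P^a),\qquad W=\mathcal W_{d_Z}(g^S\#\mathbb P^S,g^T\#\mathbb P^T).$$

We use the label shift in the form given by [11, Proposition 2]:

$$LS(S,T)=\mathcal W_{d_Y}(f^S\#\mathbb P^S,f^T\#\mathbb P^T).$$

### 2.2 A sharper trade-off inequality

**Definition 1.** A model is *tied* on a measurable set $A\subseteq\mathcal X$ if $g^S=g^T$ on $A$. Let $\kappa$ be the restriction to $A$ of $\mathbb P^S\wedge\mathbb P^T$, the measure whose density is the minimum of the two densities. Put $\mathbb Q^a=\mathbb P^a-\kappa$, and define

$$LS_A^{\rm res}=\mathcal W_{d_Y}(f^S\#\mathbb Q^S,f^T\#\mathbb Q^T),\qquad LS_A=LS_A^{\rm res}+\int d_Y(f^S,f^T)\,\mathrm d\kappa .$$

Every model is tied on $\emptyset$. A shared extractor is tied on $\mathcal X$.

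**Theorem 2.** *Every model tied on $A$ satisfies the following.*

*(i) $LS_A^{\rm res}\le\mathcal L(h^S,f^S,\mathbb Q^S)+\mathcal L(h^T,f^T,\mathbb Q^T)+W$.*

*(ii) $LS(S,T)\le LS_A\le\mathcal L^S+\mathcal L^T+W$. For every pair of domains and every $A$, some model tied on $A$ attains equality on the right.*

*(iii) Let $\varrho^a=\mathrm d\mathbb Q^a/\mathrm d\mathbb P^a$, $\bar\varrho=\max_a\operatorname{ess\,sup}\varrho^a\le1$ and $\chi=\sum_a\int(\varrho^a)^2\,\mathrm d\mathbb P^a$. Then*

$$LS_A^{\rm res}\le\min\Big\{\bar\varrho\,(\mathcal L^S+\mathcal L^T),\ \sqrt{N\chi\,(\mathcal L^S+\mathcal L^T)}\Big\}+W .$$

*If $f^S=f^T$ holds $\kappa$-almost everywhere, then $LS_A^{\rm res}=LS(S,T)$.*

Part (ii) implies (1), and the gain can be strict. Let $A=\mathcal X=[0,1]$, let both data distributions be uniform, and let the two domains assign opposite binary labels to the two halves. Then $LS(S,T)=0<LS_A$. Part (ii) also shows that (1) is attained when $\kappa=0$, so any gain requires overlap.

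Part (iii) improves the coefficient of the losses. Take $A=\mathcal X$, $f^S=f^T$ and $\mathrm d\mathbb P^T=(1+\sigma v)\,\mathrm d\mathbb P^S$, where $|v|\le1$ and $0<\sigma<1$. Then $\bar\varrho\le\sigma$, and duality gives $LS(S,T)=\sigma\ell$ with $\ell$ independent of $\sigma$. If $W\le\theta\,LS(S,T)$, we obtain

$$\mathcal L^S+\mathcal L^T\ge(1-\theta)\ell .$$

Inequality (1) gives only $\sigma(1-\theta)\ell$.

### 2.3 The exact trade-off in the anti-causal setting

From now on, $d_Y=\frac12\|\cdot-\cdot\|_1$ and the extractor $g$ is shared. The class distributions $\mathbb P_1,\dots,\mathbb P_M$ are common to all domains, as in [13]. They are atomless and concentrated on disjoint sets, and $f$ is the corresponding one-hot labeling function. Section 3.2 relaxes these assumptions for the upper bounds on accuracy.

A prior $\pi$ defines the domain $\mathbb P_\pi=\sum_y\pi_y\mathbb P_y$. The label shift and latent distance between two such domains are

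$$LS(\pi,\pi')=\tfrac12\|\pi-\pi'\|_1,\qquad W_g(\pi,\pi')=\mathcal W_{d_Z}(g\#\mathbb P_\pi,g\#\mathbb P_{\pi'}).$$

The *confusion matrix* and *balanced accuracy* of a model are

$$C_{yz}=\int h_z(g(x))\,\mathrm d\mathbb P_y(x),\qquad \operatorname{acc}(h,g)=\frac{\operatorname{tr}C}{M}.$$

For a uniform source prior, $\operatorname{acc}(h,g)=1-\mathcal L^S$.

**Proposition 3.** *Let $\delta=\pi^T-\pi^S\neq0$, $LS=\frac12\|\delta\|_1$ and $\theta\in[0,1)$.*

*(i) For any weights $w_y\ge0$,*

$$\min_{\text{models}:\ W\le\theta LS}\ \sum_yw_y(1-C_{yy})=\min\Big\{\sum_yw_ye_y:\ e\in[0,1]^M,\ \sum_y|\delta_y|e_y\ge(1-\theta)LS\Big\}.$$

*(ii) Let $\pi^S,\pi^T$ be independent $\operatorname{Dirichlet}(\alpha,\dots,\alpha)$ vectors with $\alpha>0$ fixed. As $M\to\infty$, in probability,*

$$LS\to\frac{\Gamma(\alpha+\frac12)}{\sqrt\pi\,\Gamma(\alpha+1)},\qquad \min_{W\le\theta LS}\frac{\mathcal L^S+\mathcal L^T}2\to I_x(\alpha,\tfrac12),\quad x=\Big(\frac{1-\theta}2\Big)^{1/\alpha},$$

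*where $I_x$ is the regularized incomplete beta function.*

The priors in (i) may have zero entries, so it covers closed-set, partial-set, open-set and universal DA. In (ii), take $\theta=0$. For $\alpha=1$, the limiting average loss is $1-1/\sqrt2$, while (1) gives $1/4$. As $\alpha\to\infty$, the bound from (1) tends to zero, but the limiting loss tends to $\operatorname{erfc}(\sqrt{\log2})$.

## 3 The Price of Invariance with One or Many Targets

### 3.1 A sharp law for isotropic shifts

Let $\pi^0$ be the source prior and $\pi^1,\dots,\pi^r$ the target priors. Write $\delta^k=\pi^k-\pi^0$, and assume $\delta^k\ne0$.

**Definition 4.** For $\theta\in[0,1]$, a model is *$\theta$-aligned* if $W_g(\pi,\pi')\le\theta\,LS(\pi,\pi')$ for all mixtures $\pi,\pi'$ of $\pi^0,\dots,\pi^r$. We denote by $\operatorname{Acc}(\theta)$ the largest balanced accuracy of a $\theta$-aligned model. The model may depend on all the priors.

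For $r=1$, this is the optimum under the single constraint $W\le\theta\,LS$. For $\theta=0$, it is the optimum over extractors whose output has the same law in all $r+1$ domains. Both statements follow from Lemma 7.

We call the shifts *isotropic* if the directions $\delta^k/|\delta^k|$ are independent and uniform on the unit sphere of $\{\delta:\sum_y\delta_y=0\}$. Their lengths are arbitrary. For example, the targets may be drawn uniformly from any small ball around $\pi^0$ inside the simplex.

Let $F_r$ be the distribution function of $\chi^2_r$. For $1\le r<M$, define

$$\Phi_r(b)=F_r\big(F_{r+1}^{-1}(b)\big),\qquad \Phi_r(1)=1,\qquad s=\sqrt{1-(r/M)^{2/r}} .$$

**Theorem 5.** *Suppose that the shifts are isotropic and $1\le r<M$.*

*(i) For every $M$, $r$ and $\theta$, we have $\mathbb E\operatorname{Acc}(\theta)\le\Phi_r\big(\frac{1+\theta}2\big)$.*

*(ii) If $M/r\to\infty$, then, uniformly in $\theta\in[0,1]$,*

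$$\operatorname{Acc}(\theta)=(1+o_P(1))\;\Phi_r\!\left(\frac{\theta+s}{1+s}\right). \tag{2}$$

*(iii) If $M\to\infty$ and $r<M$ is arbitrary, then (2) holds with an additive $o_P(1)$ error in place of the multiplicative one.*

**One target:** Take a uniform source prior. Inequality (1) gives $\mathcal L^S+\mathcal L^T\ge(1-\theta)LS$. Theorem 5 gives, for every $M$ and however small $LS$ is,

$$\mathbb E\min_{W\le\theta LS}\mathcal L^S\ \ge\ \operatorname{erfc}\left(\sqrt{\log\frac2{1-\theta}}\right),$$

with equality in the limit $M\to\infty$. Since $|\mathcal L^T-\mathcal L^S|\le LS$ for each head, the target loss obeys the same bound up to $LS$. The bound applies to every $h\in\mathcal H$, so choosing a separate target head from $\mathcal H$ does not avoid it.

**Many targets:** At exact invariance, (2) gives the following values as $M\to\infty$.

| Number of targets | Best balanced accuracy |
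|---|---|
| $r=1,\ 2,\ 3$ | $\approx0.761,\ 0.694,\ 0.660$ |
| $1\ll r\ll\log M$ | $1/2$ |
| $r\sim c\log M$ | $s/(1+s)$ with $s=\sqrt{1-e^{-2/c}}$ |
| $\log M\ll r\ll M$ | $(1+o_P(1))\sqrt{2\log(M/r)/r}$ |

No bound that is also valid for separate extractors can give these conclusions. Such extractors can keep the source labels and relabel a mass $LS(\pi^0,\pi^k)$ in target $k$. This is exactly invariant, and its losses vanish with the shift.

The formula has the following informal explanation. Represent class $y$ by a point $v_y\in\mathbb R^r$ that records its shifts. Invariance forces the mass assigned to each predicted class $z$ to have barycenter zero. Correctly classified mass at $v_z$ must therefore be offset by classes pointing away from $v_z$, and the best usable cosine is about $-s$. An accuracy $a$ then satisfies $a\approx s(1-a)$. The function $\Phi_r$ accounts for the advantage of placing errors on the longest vectors.

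### 3.2 Beyond isotropic shifts

The next result uses only the $r$ source–target distances and allows any $r\ge1$.

**Theorem 6.** *Let $\delta^1,\dots,\delta^r$ be independent, each with a law invariant under permutations of the classes. Suppose that $M\|\delta^k\|_\infty\le\beta\|\delta^k\|_1$ almost surely. For $\zeta\in(0,1)$, with probability at least $1-\zeta$, every model satisfies*

$$\operatorname{acc}(h,g)\le\frac1M+\Big(1-\frac1M\Big)\left[\frac1r\sum_{k=1}^r\frac{W_g(\pi^0,\pi^k)}{LS(\pi^0,\pi^k)}+\beta\sqrt{\frac{2\log(M^2/\zeta)}r}\right].$$

*Conversely, for each $\theta\in[0,1]$, some model has all $r$ ratios equal to $\theta$ and accuracy $\frac1M+(1-\frac1M)\theta$.*

For instance, $\beta=1$ if the source is uniform and each target is uniform on a random half of the classes. When $r\gg\beta^2\log M$, it is asymptotically optimal to replace a fraction $1-\theta$ of the labels by noise.

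**Remark on the class distributions:** The upper bounds on accuracy use neither disjointness nor atomlessness. They also extend to domain-specific class distributions $\mathbb P^k_y$ and extractors $g^k$. Let $C^k$ be the confusion matrix in domain $k$, let $W_k$ be the latent distance from that domain to the source, and put

$$D_k=\sum_y\pi^k_y\,\mathcal W_{d_Z}(g^0\#\mathbb P^0_y,g^k\#\mathbb P^k_y).$$

The argument of Lemma 7(i) gives

$$\tfrac12\|(C^0)^\top\delta^k\|_1\le\tfrac12\|(C^k)^\top\pi^k-(C^0)^\top\pi^0\|_1+\tfrac12\|(C^0-C^k)^\top\pi^k\|_1\le W_k+D_k .$$

Hence the upper bounds of Theorem 6, and those of Theorem 5 for $r=1$ or $\theta=0$, hold for the balanced source accuracy with $W_k+D_k$ in place of $W_g(\pi^0,\pi^k)$.

## 4 Conclusion

We have sharpened the Wasserstein trade-off inequality of [11] for general domains, and computed the trade-off for random changes in class proportions. For a shared extractor in the anti-causal setting, the price of exact invariance in balanced accuracy depends on the directions of the shifts and not on their size. All results concern population quantities, and the matching constructions use unrestricted extractors. The precise asymptotics of $\operatorname{Acc}(0)$ when $r$ is proportional to $M$ remain open.

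## References

[1] S. Asoodeh, F. Alajaji, T. Linder. Notes on information-theoretic privacy. arXiv:1510.02318.

[2] G. Bonnet, E. O'Reilly. Facets of spherical random polytopes. arXiv:1908.04033.

[3] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] E. Chzhen, N. Schreuder. An example of prediction which complies with demographic parity and equalizes group-wise risks in the context of regression. Preprint, 2020.

[5] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[6] V. Divol, S. Gaucher. Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471.

[7] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[8] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

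[9] Y. Ganin, V. Lempitsky. Unsupervised domain adaptation by backpropagation. ICML, 2015.

[10] M. Generali Lince, V. Divol, R. Flamary, S. Gaucher, P. Loiseau. Geometry of relaxed fair regression: a unified framework for aware and unaware settings. arXiv:2605.28233.

[11] T. Le, D. Do, T. Nguyen, H. Nguyen, H. Bui, N. Ho, D. Phung. On label shift in domain adaptation via Wasserstein distance. arXiv:2110.15520.

[12] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] Z. Lipton, Y.-X. Wang, A. Smola. Detecting and correcting for label shift with black box predictors. ICML, 2018.

[14] Y.-W. Luo, C.-X. Ren. When invariant representation learning meets label shift: insufficiency and theoretical insights. arXiv:2406.16608.

[15] T. Phung, T. Le, L. Vuong, T. Tran, A. Tran, H. Bui, D. Phung. On learning domain-invariant representations for transfer learning with multiple sources. arXiv:2111.13822.

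[16] B. Rassouli, D. Gündüz. On perfect privacy. arXiv:1712.08500.

[17] R. Tachet des Combes, H. Zhao, Y.-X. Wang, G. Gordon. Domain adaptation with conditional distribution matching and generalized label shift. arXiv:2003.04475.

[18] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[19] R. Xian, L. Yin, H. Zhao. Fair and optimal classification via post-processing. ICML, 2023.

[20] L. Zhang, Y. Li, X. Feng, J. Zhang, F. Yu, C. Chen. Demystifying the optimal fair classifier in multi-class classification. arXiv:2606.00656.

[21] H. Zhao, C. Dan, B. Aragam, T. Jaakkola, G. Gordon, P. Ravikumar. Fundamental limits and tradeoffs in invariant representation learning. arXiv:2012.10713.

[22] H. Zhao, G. Gordon. Inherent tradeoffs in learning fair representations. JMLR, 2022.

[23] H. Zhao, R. Tachet des Combes, K. Zhang, G. Gordon. On learning invariant representation for domain adaptation. arXiv:1901.09453.

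---

# Supplement to "On the Price of Domain Invariance under Small Label Shift"

- Appendix A fixes notation and states the standard results we use.
- Appendix B proves Theorems 2 and 5.
- Appendix C proves Proposition 3 and Theorem 6.

## A Notations and standard facts

A matrix is *stochastic* if it is nonnegative and its rows sum to one. "With high probability" means with probability tending to one.

### A.1 Duality and concentration

**(F1)** For finite measures of equal mass on a compact metric space, $\mathcal W_d(\nu,\nu')=\sup_\varphi\int\varphi\,\mathrm d(\nu-\nu')$, where $\varphi$ ranges over 1-Lipschitz functions [18].

**(F2)** A 1-Lipschitz function $G$ of a standard Gaussian vector satisfies $\operatorname{Var}G\le1$ and $\Pr(G>\mathbb EG+x)\le e^{-x^2/2}$ for $x\ge0$ [3].

**(F3)** For $k\le r$, all singular values of an $r\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt r$ with probability at least $1-2e^{-x^2/2}$ [5].

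**(F4)** For i.i.d. square-integrable vectors $X_1,\dots,X_M$, symmetrization and the contraction principle [12] give

$$\mathbb E\sup_{|u|\le1}\Big|\frac1M\sum_y|\langle u,X_y\rangle|-\mathbb E|\langle u,X_1\rangle|\Big|\le4\sqrt{\mathbb E|X_1|^2/M}.$$

### A.2 Gaussian vectors

Let $\xi_1,\dots,\xi_M$ be independent standard Gaussian vectors in $\mathbb R^r$. Write $\xi_y=R_y\omega_y$, where $R_y=|\xi_y|$ is independent of the uniform direction $\omega_y$. Generic copies are denoted by $R,\omega$. Put

$$\bar\xi=\frac1M\sum_y\xi_y,\qquad v_y=\xi_y-\bar\xi,\qquad\mu=\mathbb ER .$$

Then $\sum_yv_y=0$ and $\mathbb E|\bar\xi|\le\sqrt{r/M}$. By (F2), and directly for $r=1$, we have $\max(r-1,r/2)\le\mu^2\le r$.

For $b\in(0,1)$, let $\tau_b=\sqrt{F_{r+1}^{-1}(b)}$. The density of $R$ is proportional to $\rho^{r-1}e^{-\rho^2/2}$, so

$$\mathbb E[R\,\mathbf 1\{R\le\tau_b\}]=b\mu,\qquad\Pr(R\le\tau_b)=\Phi_r(b),\qquad|\Phi_r(b)-b|\le\mathbb E|R/\mu-1|\le1/\mu . \tag{3}$$

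Let $\Omega$ be the first coordinate of $\omega$. For $r\ge2$, its density is $c_r(1-x^2)^{(r-3)/2}$, where $c_r\sim\sqrt{r/(2\pi)}$. Moreover,

$$\Pr(\Omega\ge t)\le(1-t^2)^{(r-1)/2},\qquad0\le t\le1. \tag{4}$$

Indeed, $1-\Omega^2$ has law $\operatorname{Beta}(q,\frac12)$ with $q=(r-1)/2$, and a change of variables gives $\int_0^xu^{q-1}(1-u)^{-1/2}\mathrm du\le x^q\int_0^1u^{q-1}(1-u)^{-1/2}\mathrm du$.

## B Proofs of the key results

### B.1 Useful lemmas

**Lemma 7.** *In the setting of Section 2.3, the following holds.*

*(i) Every model satisfies $\mathcal L(h\circ g,f,\mathbb P_\pi)=\sum_y\pi_y(1-C_{yy})$ and $W_g(\pi,\pi')\ge\frac12\|C^\top(\pi-\pi')\|_1$.*

*(ii) Every stochastic $M\times M$ matrix $C$ is the confusion matrix of a model with $\mathcal Z=[M]$, $g\#\mathbb P_\pi=C^\top\pi$, and equality in (i) for all $\pi,\pi'$.*

*Proof.* (i) The distance from $p\in\mathcal Y_\Delta$ to vertex $y$ is $1-p_y$, which gives the loss formula. For any coupling $(Z,Z')$ of the latent distributions, Jensen's inequality gives

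$$\mathbb E\,d_Z(Z,Z')\ge\tfrac12\|\mathbb Eh(Z)-\mathbb Eh(Z')\|_1=\tfrac12\|C^\top(\pi-\pi')\|_1 .$$

(ii) By atomlessness, split class $y$ into sets of $\mathbb P_y$-measures $C_{y1},\dots,C_{yM}$. Let $g=z$ on the $z$-th set, let $h(z)$ be vertex $z$, and take $\mathcal H=\{h\}$. Then $d_Z$ is the discrete metric, so $\mathcal W_{d_Z}$ is total variation. ∎

**Lemma 8.** *Let $a:(0,\infty)\to[0,1]$ be measurable and $b=\mathbb E[a(R)R]/\mu$. Then*

$$\mathbb E\sup_{|u|=1}\Big|\frac1M\sum_ya(R_y)|\langle u,v_y\rangle|-b\sqrt{2/\pi}\Big|\le5\sqrt{r/M}.$$

*Proof.* Independence of radius and direction gives $\mathbb E[a(R_1)|\langle u,\xi_1\rangle|]=b\sqrt{2/\pi}$. Apply (F4) to $X_y=a(R_y)\xi_y$. Replacing $\xi_y$ by $v_y$ changes the average by at most $|\bar\xi|$. ∎

Taking $a\equiv1$ shows that, when $M/r\to\infty$, with high probability

$$\frac1M\sum_y|\langle u,v_y\rangle|\ge\frac{|u|}2\qquad\text{for all }u\in\mathbb R^r. \tag{5}$$

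The next lemma turns approximate cancellation into exact cancellation.

**Lemma 9.** *Assume (5). Let $B$ be a nonnegative $M\times M$ matrix with row sums at most one. Let $c_1,\dots,c_M\in\mathbb R^r$ sum to zero, and put*

$$\eta=\frac4M\sum_z\Big|c_z-\sum_yB_{yz}v_y\Big|.$$

*There is a stochastic matrix $C$, entrywise at least $B/(1+\eta)$, such that $\sum_yC_{yz}v_y=c_z/(1+\eta)$ for all $z$.*

*Proof.* The left side of (5) is the support function of the compact convex set $\{\frac1M\sum_yx_yv_y:x\in[-1,1]^M\}$. This set therefore contains the ball of radius $1/2$.

Put $d_z=c_z-\sum_yB_{yz}v_y$, and choose $x^z\in[-1,1]^M$ with $d_z=\frac{2|d_z|}M\sum_yx^z_yv_y$. Define

$$D_{yz}=\frac{2|d_z|}M(1+x_y^z).$$

The matrix $D$ is nonnegative and has row sums at most $\eta$. Since $\sum_yv_y=0$, it satisfies $\sum_yD_{yz}v_y=d_z$.

Thus $(B+D)/(1+\eta)$ satisfies the required column identities. Its row sums are $1-\ell_y$ for some $\ell_y\ge0$, and

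$$\sum_y\ell_yv_y=\sum_yv_y-\frac{\sum_zc_z}{1+\eta}=0.$$

Adding $\ell$ to its first column gives $C$. ∎

**Lemma 10.** *Let $t\in(0,1)$, and put $p=\Pr(\Omega\ge t)$, $m=\mathbb E[\Omega\mid\Omega\ge t]$ and $n=(M-1)p$. Let $a,b$ be as in Lemma 8, with $b>0$. Put*

$$w(\rho)=\frac{a(\rho)\rho}{b\mu},\qquad K=\mathbb E\,w(R)^2,\qquad\lambda=1-\frac{m(1-b)}b,$$

*and suppose $\lambda\in[0,1]$. There is a random nonnegative matrix $B$, with row sums at most one and diagonal entries $a_y=a(R_y)$, such that*

$$\mathbb E\,\frac1M\sum_z\Big|\sum_yB_{yz}v_y-\lambda a_zv_z\Big|\le(1+\sqrt K)\sqrt{r/n}+2\sqrt{r/M}.$$

*Proof.* Set $B_{yy}=a_y$. For $y\ne z$, set

$$Q_{yz}=\frac{w(R_z)}n\mathbf 1\{\langle\omega_y,\omega_z\rangle\le-t\},\qquad q_y=\sum_{z\ne y}Q_{yz},\qquad B_{yz}=\frac{(1-a_y)Q_{yz}}{\max(1,q_y)} .$$

The row sums of $B$ are at most one. We bound three errors.

First, let $T_z=\sum_{y\ne z}(1-a_y)Q_{yz}\xi_y$. Given $\xi_z$, the summands are independent. Rotational symmetry gives

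$$\mathbb E[T_z\mid\xi_z]=-w(R_z)(1-b)\mu m\,\omega_z=(\lambda-1)a_z\xi_z .$$

The conditional mean squared deviation of $T_z$ is at most $(M-1)w(R_z)^2rp/n^2=w(R_z)^2r/n$. Since $\mathbb Ew(R)=1$,

$$\mathbb E|a_z\xi_z+T_z-\lambda a_z\xi_z|\le\sqrt{r/n}.$$

Second, given $\xi_y$, the variable $q_y$ has mean one and variance at most $K/n$. Hence

$$\mathbb E\sum_z\Big|T_z-\sum_{y\ne z}B_{yz}\xi_y\Big|\le\mathbb E\sum_y(q_y-1)_+R_y\le M\sqrt{Kr/n}.$$

Third, replacing every $\xi_y$ by $v_y$ changes the total error by at most $2M|\bar\xi|$. Adding the three bounds proves the lemma. ∎

The last lemma is a standard estimate of Kashin–Garnaev–Gluskin type. We include the usual restricted-isometry proof; see [8].

**Lemma 11.** *Let $\Xi$ be the matrix with columns $\xi_y$. Suppose that $\Lambda=\log(M/r)\to\infty$ and $r/\Lambda\to\infty$, and put $k=\lfloor r/(64\Lambda)\rfloor$. With high probability,*

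$$|x|\le\frac{2|\Xi x|}{\sqrt r}+\frac{4\|x\|_1}{\sqrt k}\qquad\text{for all }x\in\mathbb R^M .$$

*Proof.* Eventually $k\le r/16$. By (F3), a given $r\times k$ submatrix has all singular values in $[\sqrt r/2,3\sqrt r/2]$, except with probability $2e^{-r/32}$. Since

$$\log\binom Mk\le k\log(eM/k)=(1+o(1))\frac r{64},$$

this holds for all such submatrices with high probability.

Split $x$ into blocks $x^0,x^1,\dots$ of $k$ coordinates, in decreasing order of magnitude. Then $|x^j|\le\|x^{j-1}\|_1/\sqrt k$, so $\sum_{j\ge1}|x^j|\le\|x\|_1/\sqrt k$. The singular value bounds give $|x^0|\le2|\Xi x|/\sqrt r+3\sum_{j\ge1}|x^j|$. The triangle inequality finishes the proof. ∎

### B.2 Proof of Theorem 2

**(i)** Let $\varphi$ be 1-Lipschitz for $d_Y$. Since $h^S=h^T$ holds $\kappa$-almost everywhere, and $\varphi\circ h$ is 1-Lipschitz for $d_Z$,

$$\int\varphi(h^S)\,\mathrm d\mathbb Q^S-\int\varphi(h^T)\,\mathrm d\mathbb Q^T=\int\varphi(h^S)\,\mathrm d\mathbb P^S-\int\varphi(h^T)\,\mathrm d\mathbb P^T\le W .$$

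Replacing $h^a$ by $f^a$ on the left changes the corresponding integral by at most $\mathcal L(h^a,f^a,\mathbb Q^a)$. Take the supremum over $\varphi$ and apply (F1).

**(ii)** For each $\varphi$, the dual objectives for $LS(S,T)$ and $LS_A^{\rm res}$ differ by $\int(\varphi(f^S)-\varphi(f^T))\,\mathrm d\kappa$. Therefore

$$|LS(S,T)-LS_A^{\rm res}|\le\int d_Y(f^S,f^T)\,\mathrm d\kappa .$$

This proves the left inequality and the last assertion of the theorem. The right inequality follows by adding (i) to the triangle inequality

$$\int d_Y(f^S,f^T)\,\mathrm d\kappa\le\mathcal L(h^S,f^S,\kappa)+\mathcal L(h^T,f^T,\kappa).$$

For equality, take $\mathcal Z=\mathcal Y_\Delta$ and $\mathcal H=\{\mathrm{id}\}$. Let $p^a$ be the density of $\mathbb P^a$ with respect to $\mathbb P^S+\mathbb P^T$. Outside $A$, put $g^a=f^a$. On $A$, let both extractors equal $f^S$ where $p^S\ge p^T$, and $f^T$ elsewhere.

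Then $\mathcal L^S+\mathcal L^T=\int d_Y(f^S,f^T)\,\mathrm d\kappa$. Also $g^a=f^a$ holds $\mathbb Q^a$-almost everywhere, and $g^S\#\kappa=g^T\#\kappa$. By (F1), $W=LS_A^{\rm res}$.

**(iii)** The two losses in (i) sum to $\sum_a\int d_Y(h^a,f^a)\varrho^a\,\mathrm d\mathbb P^a$. The first bound follows from $\varrho^a\le\bar\varrho$. The second follows from Cauchy–Schwarz and $d_Y^2\le Nd_Y$. ∎

### B.3 Proof of Theorem 5

**Reduction to matrices.** Let $V=\operatorname{span}(\delta^1,\dots,\delta^r)$. Differences of mixtures of the priors lie in $V$ and contain a neighborhood of zero in $V$. Lemma 7 and homogeneity give

$$\operatorname{Acc}(\theta)=\max\Big\{\frac{\operatorname{tr}C}M:\ C\text{ stochastic},\ \|C^\top\delta\|_1\le\theta\|\delta\|_1\text{ for all }\delta\in V\Big\}. \tag{6}$$

By isotropy, we may take $V=\{(\langle u,v_y\rangle)_{y\in[M]}:u\in\mathbb R^r\}$. Averaging the constraint over unit vectors $u$ shows that every feasible $C$ satisfies

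$$\sum_z\Big|\sum_yC_{yz}v_y\Big|\le\theta\sum_y|v_y|, \tag{7}$$

and consequently

$$\sum_z\Big|\sum_yC_{yz}\xi_y\Big|\le\theta\sum_yR_y+2M|\bar\xi| . \tag{8}$$

**Part (i).** The case $\theta=1$ is trivial, so let $b=(1+\theta)/2<1$. The left side of (7) is at least $\sum_y(2C_{yy}-1)|v_y|$. Put $\rho_y=|v_y|/\sqrt{1-1/M}$, which has the law of $R$. Then $\sum_yC_{yy}\rho_y\le b\sum_y\rho_y$.

For $a\in[0,1]$ and $\rho\ge0$, we have

$$a\le a\rho/\tau_b+(1-\rho/\tau_b)_+ . \tag{9}$$

Apply this to $(C_{yy},\rho_y)$, average over $y$, and take expectations. By (3),

$$\mathbb E\operatorname{Acc}(\theta)\le b\mu/\tau_b+\mathbb E(1-R/\tau_b)_+=\Phi_r(b).$$

**Part (ii): the three regimes.** Put $\Lambda=\log(M/r)\to\infty$ and $b_\theta=(\theta+s)/(1+s)$. By passing to subsequences, it suffices to treat three cases.

- **(a)** $r$ is constant. Then $s\to1$.
- **(b)** $r\to\infty$ and $r=O(\log M)$. Then $s$ is bounded away from zero.
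- **(c)** $r/\log M\to\infty$. Then $s\sim\sqrt{2\Lambda/r}\to0$.

In (b) and (c),

$$rs^2=r(1-e^{-2\Lambda/r})\ge(1-e^{-1})\min(r,2\Lambda)\to\infty . \tag{10}$$

Since $b_\theta\ge s/2$, (3) gives $\Phi_r(b_\theta)=(1+o(1))b_\theta$ uniformly in $\theta$. In these two cases it is therefore enough to compare $\operatorname{Acc}(\theta)$ with $b_\theta$.

In (a), it is enough to prove $\operatorname{Acc}(\theta)\to\Phi_r((1+\theta)/2)$ in probability for each $\theta<1$. Indeed, $\operatorname{Acc}$ is nondecreasing, $\operatorname{Acc}(1)=1$, and the limit is continuous and positive on $[0,1]$. Uniformity follows by using a finite grid.

**Upper bound in (a) and (b).** Fix $\epsilon\in(0,1)$, and put $t=\min(1,s+\epsilon)$. Call $z$ *bad* if $\langle\omega_y,\omega_z\rangle<-t$ for some $y\neq z$.

If $t=1$, as eventually happens in (a), no index is bad. If $t<1$, then $1-s^2\ge\epsilon$ and $1-t^2\le(1-s^2)(1-\epsilon^2)$. Using (4) and $M(1-s^2)^{r/2}=r$, we obtain in (b)

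$$\Pr(z\text{ is bad})\le M(1-t^2)^{(r-1)/2}\le r\,\epsilon^{-1/2}(1-\epsilon^2)^{(r-1)/2}\to0 .$$

Radii and directions are independent, so $\sum_{z\text{ bad}}R_z=o_P(M\mu)$.

For every $z$,

$$\Big|\sum_yC_{yz}\xi_y\Big|\ge C_{zz}R_z-t\sum_{y\ne z}C_{yz}R_y-R_z\mathbf 1\{z\text{ is bad}\}.$$

For bad $z$, the right side is nonpositive. For other $z$, project onto $\omega_z$. Summing over $z$ and using (8) gives, uniformly in $\theta$ and in feasible $C$,

$$\frac1{M\mu}\sum_yC_{yy}R_y\le\frac{\theta+t}{1+t}+o_P(1). \tag{11}$$

In (a), put $b=(1+\theta)/2$ and apply (9) to $(C_{yy},R_y)$. By (11), (3) and the law of large numbers, $\operatorname{Acc}(\theta)\le\Phi_r(b)+o_P(1)$.

In (b), (3) gives $\frac1M\sum_y|R_y/\mu-1|=o_P(1)$. Hence $\operatorname{Acc}(\theta)\le b_\theta+\epsilon+o_P(1)$. This suffices because $b_\theta$ is bounded away from zero and $\epsilon$ is arbitrary.

**Upper bound in (c).** Put $t=\sqrt{2\Lambda}$ and

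$$G_z=\Big(\sum_{y\ne z}\big(-\langle\xi_y,\omega_z\rangle-t\big)_+^2\Big)^{1/2}.$$

Given $\omega_z$, this is a 1-Lipschitz function of $M-1$ independent standard normal variables. For a standard normal $X$,

$$\mathbb E(X-t)_+^2\le\frac{e^{-t^2/2}}{\sqrt{2\pi}}\int_0^\infty x^2e^{-tx}\,\mathrm dx\le\frac{e^{-\Lambda}}{t^3}.$$

Thus $\mathbb EG_z\le\sqrt r\,t^{-3/2}$. Apply (F2) to $G_z$ and $-R_z$ with deviation $2\sqrt{\log M}=o(\sqrt r)$, and take a union bound. There is a deterministic $\gamma\to0$ such that, with high probability,

$$G_z\le\gamma\sqrt r\quad\text{and}\quad R_z\ge(1-\gamma)\sqrt r\qquad\text{for all }z.$$

For any nonnegative $x\in\mathbb R^M$, projection onto $\omega_z$ and Cauchy–Schwarz give

$$|\Xi x|\ge x_zR_z-t\|x\|_1-G_z|x| .$$

Bound $|x|$ by Lemma 11, where $\sqrt{r/k}=O(t)$. With high probability, for all $z$ and all nonnegative $x$,

$$(1-\gamma)\sqrt r\,x_z\le(1+2\gamma)|\Xi x|+(1+O(\gamma))\,t\|x\|_1 .$$

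Take $x$ to be column $z$ of a feasible $C$, and sum over $z$. The entries of $C$ sum to $M$, so (8) yields

$$\operatorname{Acc}(\theta)\le(1+o_P(1))\big(\theta+\sqrt{2\Lambda/r}\big)+O_P(M^{-1/2}).$$

By (10), $M^{-1/2}=o(s)$. The right side is therefore $(1+o_P(1))b_\theta$, uniformly in $\theta$.

**Lower bound in (b) and (c).** Fix $\epsilon\in(0,1/2)$. We use Lemma 10 with $t=(1-2\epsilon)s$. Integrating the density of $\Omega$ over $[t,(1-\epsilon)s]$ gives, for $r\ge3$,

$$p\ge c_r\epsilon s\,\big(1-(1-\epsilon)^2s^2\big)^{r/2}\ge c_r\epsilon s\,e^{-(1-\epsilon)^2\Lambda}.$$

The second step uses $1-qx\ge(1-x)^q$ for $q,x\in[0,1]$. Since $M/r=e^\Lambda$ and $c_rs\to\infty$ by (10), we have $n/r\to\infty$.

Choose the constant function $a\equiv b=m/(1+m)$. Then $\lambda=0$ and $K=r/\mu^2\le2$. Apply Lemma 9 to the matrix from Lemma 10, with all target vectors equal to zero. Its hypothesis (5) holds with high probability, and Lemma 10 gives $\eta=o_P(1)$.

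The resulting stochastic matrix satisfies $C^\top\delta=0$ for all $\delta\in V$. Since $m\ge t$,

$$\frac{\operatorname{tr}C}M\ge\frac b{1+\eta}\ge(1-2\epsilon-o_P(1))\frac s{1+s}.$$

For every $\theta$, the matrix $\theta I+(1-\theta)C$ is feasible in (6). As $b_\theta=\theta+(1-\theta)s/(1+s)$, we conclude that $\operatorname{Acc}(\theta)\ge(1-2\epsilon-o_P(1))b_\theta$ uniformly in $\theta$. Let $\epsilon\to0$.

**Lower bound in (a).** Fix $\theta<1$ and $t,\epsilon\in(0,1)$. With $m$ as in Lemma 10, put

$$\theta'=(1-\epsilon)\theta,\qquad b=\frac{\theta'+m}{1+m},\qquad a(\rho)=\mathbf 1\{\rho\le\tau_b\}.$$

By (3), $\mathbb E[a(R)R]=b\mu$, and a direct calculation gives $\lambda=\theta'/b\in[0,1]$. The quantities $p>0$ and $K$ do not depend on $M$, so the error bound in Lemma 10 tends to zero.

Let $\bar v=\frac1M\sum_ya_yv_y$. By symmetry and the law of large numbers, $\bar v=o_P(1)$. Apply Lemma 9 with $c_z=\lambda(a_zv_z-\bar v)$. Again $\eta=o_P(1)$, and the resulting matrix satisfies

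$$\frac{\operatorname{tr}C}M\ge\frac{\sum_ya_y}{M(1+\eta)}=\Phi_r(b)+o_P(1).$$

It remains to check feasibility. If $\theta=0$, then $\lambda=0$, so $C^\top$ vanishes on $V$. Otherwise, for $\delta=(\langle u,v_y\rangle)_y$, Lemma 8 gives, uniformly in $u$,

$$\|C^\top\delta\|_1\le\sum_z|\langle u,c_z\rangle|\le\lambda M\big(b\sqrt{2/\pi}+o_P(1)\big)|u|\le(\theta'+o_P(1))\|\delta\|_1 .$$

Since $\theta'<\theta$, the matrix is feasible with high probability. Letting $t\to1$ and $\epsilon\to0$ sends $b$ to $(1+\theta)/2$. This completes (ii).

**Part (iii).** By (ii) and a subsequence argument, we may assume $r\ge cM$ for some $c>0$. Then $s\to0$, and (3) gives $\Phi_r(b_\theta)=\theta+o(1)$ uniformly.

The matrix $\theta I+(1-\theta)\mathbf 1\mathbf 1^\top/M$ shows that $\operatorname{Acc}(\theta)\ge\theta$. Keeping only the first $\lfloor\sqrt M\rfloor$ targets can only increase (6). Part (ii), applied to those targets, gives $\operatorname{Acc}(\theta)\le\theta+o_P(1)$ uniformly. ∎

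## C Proofs of the remaining results

### C.1 Proof of Proposition 3

**(i)** Given a model, put $e_y=1-C_{yy}$. By Lemma 7 and the triangle inequality,

$$W\ge\tfrac12\|C^\top\delta\|_1\ge\tfrac12\sum_y(1-2e_y)|\delta_y|=LS-\sum_y|\delta_y|e_y .$$

Thus $W\le\theta LS$ makes $e$ feasible for the right-hand problem.

Conversely, take a feasible $e$. By decreasing its entries, we may assume that the constraint is an equality and that $e_y=0$ whenever $\delta_y=0$. Put $E_\pm=\sum_{y:\pm\delta_y>0}|\delta_y|e_y$, so that $E_++E_-=(1-\theta)LS$. Define $C_{yy}=1-e_y$ and

$$C_{yz}=\frac{e_y|\delta_z|(1-e_z)}{LS-E_-}\quad\text{if }\delta_y>0>\delta_z,\qquad C_{yz}=\frac{e_y|\delta_z|(1-e_z)}{LS-E_+}\quad\text{if }\delta_y<0<\delta_z .$$

All other entries are zero. If a denominator vanishes, then $e_y=0$ in the rows concerned, and we set those entries to zero.

The matrix $C$ is stochastic. On $\{z:\delta_z<0\}$, the entries of $C^\top\delta$ are nonpositive and sum to $-(LS-E_--E_+)=-\theta LS$. On $\{z:\delta_z>0\}$, they are nonnegative and sum to $\theta LS$. Lemma 7(ii) gives a model with $W=\theta LS$ and class errors $e_y$.

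**(ii)** Obtain $\pi^S$ and $\pi^T$ by normalizing independent $\operatorname{Gamma}(\alpha,1)$ variables $X_y$ and $X'_y$. Put $G_y=X_y+X'_y$ and $U_y=|X_y-X'_y|/G_y$. Then $G_y$ and $U_y$ are independent, $\mathbb EG_y=2\alpha$, and $U_y$ has density proportional to $(1-u^2)^{\alpha-1}$ on $[0,1]$. Integration gives

$$\mathbb EU=\frac{\Gamma(\alpha+\frac12)}{\sqrt\pi\,\Gamma(\alpha+1)},\qquad\mathbb E[U\mathbf 1\{U>u\}]=(1-u^2)^\alpha\,\mathbb EU,\qquad\Pr(U>u)=I_{1-u^2}(\alpha,\tfrac12).$$

Apply (i) with $w=(\pi^S+\pi^T)/2$. Up to errors of $\ell_1$-norm $o_P(1)$, the vectors $(w_y)$ and $(|\delta_y|)$ equal $(G_y/(2\alpha M))$ and $(G_yU_y/(\alpha M))$. In particular, $LS\to\mathbb EU$.

Define $u_*\in(0,1)$ by $(1-u_*^2)^\alpha=(1-\theta)/2$. For $0<u<u_*$, the choice $e_y=\mathbf 1\{U_y>u\}$ is feasible with high probability, and its cost tends to $\Pr(U>u)$.

Conversely, every $e_y\in[0,1]$ satisfies $e_y\ge e_yU_y/u_*-(U_y/u_*-1)_+$. Multiply by $G_y/(2\alpha M)$ and sum. Uniformly over feasible $e$, the cost is at least

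$$\frac{(1-\theta)\mathbb EU}{2u_*}-\mathbb E(U/u_*-1)_+-o_P(1)=\Pr(U>u_*)-o_P(1).$$

Letting $u\uparrow u_*$ proves the claim. ∎

### C.2 Proof of Theorem 6

Define

$$J_{yz}=\frac1r\sum_{k=1}^r\frac{M\,\delta^k_y\operatorname{sign}(\delta^k_z)}{\|\delta^k\|_1}.$$

This is an average of independent variables in $[-\beta,\beta]$. Exchangeability gives $\mathbb EJ_{zz}=1$. Since $\sum_yJ_{yz}=0$, it also gives $\mathbb EJ_{yz}=-1/(M-1)$ for $y\ne z$.

Put $x=\beta\sqrt{2\log(M^2/\zeta)/r}$. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ we have $J_{yz}\ge\mathbb EJ_{yz}-x$ for all $y,z$. On this event, Lemma 7 gives, for every model,

$$\frac1r\sum_k\frac{W_g(\pi^0,\pi^k)}{LS(\pi^0,\pi^k)}\ge\frac1r\sum_k\frac{\|C^\top\delta^k\|_1}{\|\delta^k\|_1}\ge\frac1M\sum_{y,z}C_{yz}J_{yz}\ge\operatorname{acc}(h,g)-\frac{1-\operatorname{acc}(h,g)}{M-1}-x .$$

Rearranging proves the upper bound. For the converse, apply Lemma 7(ii) to $C=\theta I+(1-\theta)\mathbf 1\mathbf 1^\top/M$. ∎
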